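# The Price of an Index in Bayesian Bandits with Switching Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Banks and Sundaram showed that no index is optimal for all Bandit problems with switching costs. We determine how much the best index loses. The problem has $n$ independent Bernoulli or normal arms, fixed regular priors, and a constant switching cost $c$, and the discount factor tends to one. An index may depend on an arm's own record of rewards and on whether the arm is in use. If the priors are identical or stochastically ordered, the best index falls short of the optimal total payoff by $(n-2)c+o(1)$. A pair of indices, one deciding when to leave and the other where to go, falls short by $o(1)$. For other regular priors, the same explicit term, smaller than $c$, is added to both limits. The losses of the Gittins and Asawa–Teneketzis indices tend to infinity.

**Keywords:** Bayesian bandits, switching costs, Gittins index, index strategies, patient limit.

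## 1 Introduction

By the theorem of Gittins and Jones (1974), a discounted Bandit problem with independent arms can be solved one arm at a time. Each arm is assigned a number, and the arm with the largest number is played. Banks and Sundaram (1994) showed that this fails once switching is costly, even if the cost is constant and the number may depend on whether the arm is in use. Their theorem does not say how serious the failure is, or what would repair it.

We answer both questions for a patient decision-maker in the two classical learning models, those with Bernoulli and with normal rewards. Suppose for the moment that the $n$ arms have a common prior. As the discount factor tends to one, the optimal payoff exceeds that of the best index strategy by an amount converging to exactly $(n-2)c$. With two arms, therefore, an index is optimal in the limit. Each further arm costs one unnecessary switch, however the index is designed. The loss disappears if each arm carries a second number, used only to select the destination of a switch. These comparisons concern total payoffs, which are not multiplied by $1-\rho$.

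The reason is as follows. An efficient decision-maker samples every arm briefly, measures the apparently best arm with great precision, and then revisits each of the others to finish testing it. The right moment to end such a test depends sensitively on the mean of the *best* arm. The right destination is the next *unfinished* arm. Under an index, however, the arm that sets the standard for leaving is always the arm to which one moves. An index strategy must therefore follow each test with a switch to an arm that already reflects the precise standard. It makes $2(n-1)$ switches where a circuit makes $n$. The main difficulty in attaining this bound is that nearly tied arms must also be handled with vanishing expected loss.

Several papers have sought positive results for indices. Asawa and Teneketzis (1996) define an index that partly characterizes optimal play. Bergemann and Välimäki (2001) recover an optimal index when the supply of identical arms is unlimited. Guha and Munagala (2009) and Li and Liu (2022) obtain constant-factor guarantees in related models, the latter with an index.

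A second line of work does not restrict attention to indices. Agrawal, Hegde and Teneketzis (1988), Brezzi and Lai (2002), and Jin, Xu, Xiao and Gu (2021) attain the leading term of the regret with few switches. That term diverges, so these results cannot detect a loss of a few switching costs. The pattern of sampling, measuring the leader and sampling again appears in Jin *et al.* We also use Whittle's (1980) formula for the value, and the running minimum of the index as in Weber (1992). Our estimates of the Gittins index are in the spirit of Chang and Lai (1987) and Russo (2021).

Section 2 describes the model and states the results. Section 3 collects estimates for the problem without switching costs. Section 4 proves the lower bounds, and Section 5 constructs indices that attain them.

## 2 Bandit Problems

### 2.1 The Framework

There are $n\ge2$ arms. Arm $j$ has an unknown mean $\theta_j$ with prior density $f_j$, and its $m$-th play yields $Y_{j,m}$. Given $\theta_j$, these rewards are i.i.d. We call $(\theta_j,Y_{j,1},Y_{j,2},\dots)$ the *data* of arm $j$. The data of different arms are independent. We assume throughout that one of the following holds.

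**(B)** Rewards are Bernoulli. Each $f_j$ is continuous and bounded on $I=(0,1)$, and is bounded below by a positive multiple of some power of $\theta(1-\theta)$. This includes all Beta priors with parameters at least one.

**(N)** Rewards are normal with known positive variances, each $f_j$ is a normal density, and $I=\mathbb R$. Units are chosen so that the reward variances are at most one.

Let $\theta^*=\max_j\theta_j$ and $\Delta_j=\theta^*-\theta_j$. Almost surely one arm is *best*, and the others are *inferior*. The *count* of an arm is the number of times it has been played. Its state at count $m$ is its record $x_j(m)=(Y_{j,1},\dots,Y_{j,m})$, whose average is $y_j(m)$. In period $t=0,1,\dots$, arm $j$ has count $n_j(t)$ and state $x_j^t$, and arm $i_t$ is played. The discount factor is $\rho$. We write
$$T=\frac1{1-\rho},\qquad L=\log T,\qquad \ell=\log L,\qquad \varepsilon=L^{-50}.$$

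In both models $Y-\theta$ is 1-sub-Gaussian. Hence each of the events $y(m)\ge\theta+w$ and $y(m)\le\theta-w$ has probability at most $e^{-mw^2/2}$. The posterior density is proportional to $f(\theta)e^{-mK(y,\theta)}$, where $K$ is the Kullback–Leibler divergence. If $s(\theta)\le1$ denotes the reward variance, then
$$\frac{\partial K}{\partial\theta}=\frac{\theta-y}{s(\theta)},\qquad \frac{(\theta-y)^2}{2}\le K(y,\theta)\le\frac{(\theta-y)^2}{s(\theta)}. \tag{2.1}$$

### 2.2 The Gittins Index

For an arm in state $x$ with posterior mean $\mu(x)$, let
$$D(x,v)=\sup_{\tau\ge1}E_x\sum_{t<\tau}\rho^t(\theta-v),$$
where $\tau$ ranges over stopping times. Write $D^+$ and $D^-$ for the positive and negative parts of $D$. If $x'$ is the next state, then
$$D(x,v)=\mu(x)-v+\rho E_xD^+(x',v)\le\mu(x)-v+TE_x(\theta-v)^+. \tag{2.2}$$
The function $D(x,\cdot)$ is convex, with slope at most $-1$. Its zero $\gamma(x)$ is the Gittins index, measured per period.

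Let $g_j(m)=\min_{l\le m}\gamma(x_j(l))$. Let $G$ be the strategy that plays the arm with the largest $g_j(n_j(t))$. *Here and below, ties go to the lowest-numbered arm.* Under $G$, an arm is left only when $g_j$ has just fallen, and so equals its Gittins index. Thus $G$ always plays an arm of maximal Gittins index. It attains the optimal value $V_0$ of the problem without switching costs.

### 2.3 Indices with Switching Costs

An *entry* occurs in period 0 and whenever $i_t\ne i_{t-1}$. Each entry costs $c>0$. For a strategy $\sigma$, let $S(\sigma)$ be the expected discounted number of entries. Let $R(\sigma)\ge0$ be the amount by which its expected discounted reward falls short of $V_0$. Its worth is then
$$W(\sigma)=V_0-R(\sigma)-cS(\sigma). \tag{2.3}$$

**Definition:** *An index is a measurable function $\lambda(x,F,u)$ of an arm's state $x$, its characteristics $F$ (prior and reward family), and the indicator $u$ that it was played in the preceding period. Its strategy plays the arm with the largest index.*

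This is the definition of Banks and Sundaram, with the record as the state. We suppress $F$, and allow $\lambda$ to depend on $\rho$ and $c$.

**Definition:** *An index pair consists of an index $\lambda$ and a second measurable function $\kappa(x,F)$. Its strategy keeps the arm in use if $\lambda$ selects that arm. Otherwise, and in period 0, it plays the idle arm with the largest $\kappa$.*

For a given problem, let $V$, $V_1$ and $V_2$ be the suprema of $W$ over all strategies, index strategies and index-pair strategies, respectively.

### 2.4 The Results

Let $\bar p=\max_jP(j\text{ is best})$. A *plan* lists the arms one at a time, each choice being a measurable function of the means of the arms already listed. Let $p^*$ be the supremum, over plans, of the probability that the last arm listed is best. Then $0\le p^*-\bar p<1$.

All limits below are taken as $\rho\to1$, with the arms and $c$ fixed and with (B) or (N) in force.

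**Theorem 1** *We have $V-V_1\to(n-2+p^*-\bar p)\,c$. The limit is $(n-2)c$ if $n=2$, or if the priors are totally ordered by first-order stochastic dominance.*

**Theorem 2** *We have $V-V_2\to(p^*-\bar p)\,c$. The limit is zero in the two cases just named.*

For stochastically ordered priors, these limits are attained by a single explicit index and index pair, which depend on neither $n$ nor $c$. The index uses the record and not only the posterior, and it sometimes ranks an arm higher when idle than when in use. The lower bound in Theorem 1 applies also to indices without these features, but we do not claim that they can attain it.

The index of Asawa and Teneketzis equals $\gamma(x)$ for the arm in use. For an idle arm it equals the root $v$ of $D(x,v)=c$.

**Theorem 3** *If $\sigma$ is generated by the Gittins index or by the Asawa–Teneketzis index, then $V-W(\sigma)\ge aL/\ell^2$ for some $a>0$ and all $\rho$ near one.*

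## 3 Preliminary Estimates

From now on $\rho$ is close to one. The letters $a$ and $C$ denote positive constants independent of $\rho$, which may change between occurrences. An event is *negligible* if its probability is $O(L^{-k})$ for every $k$. Let $\underline\gamma_j=\inf_m\gamma(x_j(m))$.

**Claim 1** *For every strategy, $EX_1\le R(\sigma)$ and $EX_2\le R(\sigma)$, where*
$$X_1=\sum_t\rho^tD^-\Big(x^t_{i_t},\max_{j\ne i_t}\underline\gamma_j\Big),\qquad X_2=\frac1T\sum_t\rho^t\max_{j\ne i_t}D^+\big(x_j^t,\gamma(x^t_{i_t})\big).$$

**Proof:** Play an arm $\zeta$ times from state $x$, where $\zeta$ is independent of the data and $P(\zeta=k)=(1-\rho)\rho^k$ for $k\ge0$. Let $Z$ be the least Gittins index encountered, including the first and the last. The convex function $D^+(x,\cdot)$ vanishes at $+\infty$. Since it is optimal to stop when the index first falls to $v$ or below, its derivative is $-TP(Z>v)$ almost everywhere. Hence $D^+(x,v)=TE(Z-v)^+$.

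Take such variables $Z_j$ independently for all arms. Put $Z_{-i}=\max_{j\ne i}Z_j$ and
$$U=TE\max_jZ_j=E\big[TZ_{-i}+D^+(x_i,Z_{-i})\big].$$
If $U'$ is the value of $U$ after a play of arm $i$, then (2.2) gives
$$U-\mu(x_i)-\rho EU'=ED^-(x_i,Z_{-i}).$$
The right side is zero when $i$ has maximal Gittins index. Also $|U|\le T\sum_jE_{x_j}|\theta_j|$, so we may sum over periods. It follows that $U=V_0$ initially, and that
$$R(\sigma)=E\sum_t\rho^tD^-(x^t_{i_t},Z^t_{-i_t}).$$

Realizing $Z_j^t$ on the actual future rewards of arm $j$ gives $Z^t_j\ge\underline\gamma_j$, and hence the first bound. For the second, note that $D^-(x_i,Z_{-i})\ge(Z_j-\gamma(x_i))^+$ for each $j\ne i$. The expectation of the right side is $D^+(x_j,\gamma(x_i))/T$. ◇

We next bound $D$ from below. Play an arm $k=\lceil32L/\varepsilon^2\rceil$ times, and continue forever if and only if the new rewards average at least $v+\varepsilon/4$. If $\theta\le v$, this test continues with probability at most $1/T$. If $\theta\ge v+\varepsilon/2$, it stops with probability at most $1/T$. Therefore
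$$D(x,v)\ge\frac{\varepsilon T}{4}P_x\Big(\theta\ge v+\frac\varepsilon2\Big)-L^{102}E_x(v-\theta)^+. \tag{3.1}$$

Let $\Omega$ be the event that the following hold for every arm:

- **(Ω1)** $|\theta_j|\le\ell$, and $|y_j(m)-\theta_j|\le\ell/\sqrt m$ for $1\le m\le L^{41}$.
- **(Ω2)** $\gamma(x_j(m))>\theta_j-\varepsilon$ for all $m\ge0$.
- **(Ω3)** $\gamma(x_j(m))\le\theta_j+\sqrt{L\ell/m}$ for $1\le m\le T$.

**Claim 2** *The complement of $\Omega$ is negligible.*

**Proof:** For (Ω1), use the tail bounds and a union bound.

For (Ω2), fix $v$ with $|v|\le\ell+1$. Apply (3.1) at the first count with $\gamma\le v$, where $D\le0$, and take expectations. The probability that such a count exists and $\theta\ge v+\varepsilon/2$ is then at most $4L^{102}E|v-\theta|/(\varepsilon T)$. Sum this over the multiples $v$ of $\varepsilon/2$ in the stated range.

For (Ω3), put $w=\sqrt{L\ell/m}$ and $\Pi=E_{x(m)}(\theta-y(m)-w/3)^+$. By (2.2),
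$$D\big(x(m),y(m)+2w/3\big)\le(T+1)\Pi-w/3.$$
The tail bound gives $E\Pi\le3(mw)^{-1}e^{-L\ell/18}$. By Markov's inequality, outside an event of probability $CTe^{-L\ell/18}$ we have both $\gamma\le y(m)+2w/3$ and $y(m)\le\theta+w/3$. Now sum over $m\le T$. ◇

For a sharper estimate, fix a compact interval $J=[v_0,v_1]\subset I$ and a number $\alpha\in(0,1)$. For a record of length $m$ and average $y$, put
$$\Phi_m(v)=Tm^{-3/2}e^{-mK(y,v)}.$$

**Claim 3** *There is $k_0$ such that, whenever $m\ge k_0$ and $y\in J$, the posterior density is at most $C\sqrt m$, and*
$$a\Phi_m(v)-C\le D(x,v)\le C\Phi_m(v)-\alpha/2\qquad\text{for all }v\in J\text{ with }v\ge y+\alpha.$$

**Proof:** By (2.1), the normalizing integral $\int fe^{-mK}$ lies between two positive multiples of $m^{-1/2}$. This gives the bound on the density, and also $E_x|\theta-y|\le Cm^{-1/2}\le\alpha/2$. For $\theta\ge v$ we have $K(y,\theta)\ge K(y,v)+\alpha(\theta-v)$. Thus $TE_x(\theta-v)^+\le C\Phi_m(v)$, and (2.2) gives the upper bound.

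The lower bound is immediate if $\Phi_m(v)\le1$. Otherwise $m\le2L/\alpha^2$. Put $k=\lceil8Lm^2\rceil$ and $z=y+\alpha/2$, and use the following rule. Stop as soon as the average of the new rewards is below $z$. If this has not happened after $k$ plays, continue forever when that average is at least $v+1/(2m)$, and stop otherwise.

Values $\theta\ge v$ contribute nonnegatively. Suppose $\theta\in[v+1/m,v+2/m]$. With probability at least $a$, the first reward is at least $\theta$, and so exceeds $z$ by at least $\alpha/2$. Since $\exp(-\alpha\sum(Y-z))$ is a supermartingale, this lead is never lost with conditional probability at least $1-e^{-\alpha^2/2}$. The final test fails with probability at most $1/T$. The interval has posterior probability at least $am^{-1/2}e^{-mK(y,v)}$, so it contributes at least $a\Phi_m(v)$.

If $\theta<v$, the expected discounted number of plays after the $k$-th is at most one. The expected number up to the $k$-th is at most $C$ when $\theta\le y+\alpha/4$, by the tail bound. The posterior probability that $\theta>y+\alpha/4$ is at most $Ce^{-m\alpha^2/32}$. So the total loss is at most $C+Cke^{-m\alpha^2/32}$. This is bounded if $m\ge\sqrt L$. If $m<\sqrt L$, it is $O(L)$, while $\Phi_m(v)\ge\sqrt T$. ◇

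Call arm $j$ *regular* if its data satisfy the following:

- $\theta_j\in[v_0+\alpha,v_1-4\alpha]$;
- $|y_j(m)-\theta_j|\le\alpha$ for $m\ge k_0$;
- $|Y_{j,m}|\le\ell$ for $m\le L^2$;
- $D(x_j(m),v_1)>L$ for $m<k_0$.

An *outcome* is regular if it lies in $\Omega$, all arms are regular, and all inferior arms have $\Delta_j\ge3\alpha$. By choosing $J$ large, $\alpha$ small and then $k_0$ large, we can make the lower limit of the probability of a regular outcome as close to one as we wish. For the last condition, use (3.1) and the fact that every posterior has full support.

Put $J_j=[\theta_j+2\alpha,v_1-\alpha]$.

**Claim 4** *There are $a_1,C_1>0$ such that, for every regular arm $j$ and every $v\in J_j$:*

*(i) $D(x_j(m),v)>L$ if $m\le a_1L$, and $D(x_j(m),v)\le-\alpha/4$ if $m\ge C_1L$.*

*(ii) If $1\le B\le\ell^2$ and $D(x_j(m),v)\le B$, then $\sum_{l<m}D^-(x_j(l),v+B\ell^2/L)>B$.*

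**Proof:** Part (i) follows from regularity for $m<k_0$. For larger $m$ it follows from Claim 3, because $\alpha^2/2\le K(y_j(m),v)\le C$.

In (ii), part (i) shows that $m>a_1L$, and it settles the case $m>L^2$. Otherwise put $v'=v+B\ell^2/L$ and $r=\lceil5B/\alpha\rceil$. Claim 3 gives $\Phi_m(v)\le CB$, so (2.1) gives $\Phi_m(v')\le CBe^{-\alpha a_1B\ell^2}$.

Now $lK(y_j(l),v')$ is the maximum over $\theta$ of the log-likelihood ratio of $\theta$ to $v'$ for the first $l$ rewards. At $\theta=y_j(m)$, each reward contributes at most $C\ell$ in absolute value. Hence, for $m-r\le l<m$,
$$lK(y_j(l),v')\ge mK(y_j(m),v')-Cr\ell.$$
It follows that $\Phi_l(v')\le CB\exp(CB\ell-\alpha a_1B\ell^2)$, which tends to zero uniformly. By Claim 3, each of these $r$ terms of the sum is at least $\alpha/4$. ◇

## 4 The Switches That Cannot Be Avoided

In this section $\sigma=\sigma_\rho$ is any family of strategies for which $R(\sigma)$ is bounded. Put $B=\ell^2$ and $Q=\lceil L\ell\rceil$. Let $\nu<nQ$ be the first period in which some arm receives its $Q$-th play. Define
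$$A_j(m)=\Big\{v:\ v+\varepsilon\in J_j,\ \ D(x_j(m),v+\varepsilon)\le B,\ \ \sum_{l<m}D^-(x_j(l),v-\varepsilon)\le B\Big\}.$$
These are the rival means against which stopping arm $j$ at count $m$ is neither much too early nor much too late. The set depends only on the data of arm $j$. If that arm is regular, Claim 4(ii) gives
$$\operatorname{diam}A_j(m)\le2\varepsilon+\ell^4/L. \tag{4.1}$$

**Claim 5** *Apart from an event of vanishing probability, every regular outcome has the following properties.*

*(i) The best arm is played in period $\nu$, and every arm is played before $\nu$.*

*(ii) There is a period $\tau\in[T/\ell,2T/\ell]$ in which the best arm is played and $\theta^*\in A_j(n_j(\tau))$ for every inferior $j$.*

**Proof:** By Claim 1 and Markov's inequality, we may assume that $X_1\le B/3$ and $X_2\le B/(6\ell)$. Since $\rho^t\ge1/3$ for $t\le T$, (Ω2) gives
$$\sum_{l<n_j(t)}D^-(x_j(l),\theta^*-\varepsilon)\le B$$
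for every inferior $j$ and every $t\le T$. By Claim 4(i), inferior arms receive fewer than $Q$ plays before period $\lfloor T\rfloor$. So the arm played in period $\nu$ is best.

It also follows that the best arm is played in at least $T/(2\ell)$ periods of $[T/\ell,2T/\ell]$. In each of them its Gittins index is at most $\theta^*+\varepsilon$, by (Ω3). The bound on $X_2$ shows that in one such period, $D(x_j^t,\theta^*+\varepsilon)\le B$ for all inferior $j$. This proves (ii).

Finally, let $E_{jk}$ be the event that arm $j$ is regular and receives $Q$ plays before period $T$ and before the first play of arm $k$. This event does not depend on the data of arm $k$. It is therefore independent of $\{\underline\gamma_k\ge v_1\}$, whose probability is bounded away from zero by Claim 2. When both events occur, Claim 4(i) gives $X_1\ge\alpha(Q-C_1L-1)/12$, which tends to infinity. Since $EX_1$ is bounded, $P(E_{jk})\to0$. This completes the proof of (i). ◇

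Let $\pi(\sigma)$ be the probability that all arms are played and the best arm is the last to receive its first play.

**Claim 6** *We have $S(\sigma)\ge2n+1-\pi(\sigma)-o(1)$. If each $\sigma_\rho$ is an index strategy, then $S(\sigma)\ge3n-1-\pi(\sigma)-o(1)$.*

**Proof:** Work on the outcomes described in Claim 5. Up to period $\nu$ there are at least $n$ entries. There is one more unless the best arm was the last to be tried. We must count the entries in $(\nu,\tau]$.

Fix an arm $b$. Let $\mathcal G_b$ be generated by the data of the other arms and the first $Q$ rewards of $b$. Given $\mathcal G_b$, the density of $\theta_b$ is at most $C\sqrt Q$ whenever $y_b(Q)\in J$. So (4.1) shows that, for $j\ne b$ and any $\mathcal G_b$-measurable count $m$,
$$P\big(\text{the outcome is regular and }\theta_b\in A_j(m)\big)\le C\sqrt Q\,\ell^4/L\to0. \tag{4.2}$$

Suppose $b$ is best. Then $n_j(\nu)$ agrees with a $\mathcal G_b$-measurable variable, namely the number of plays of $j$ that precede both period $T$ and the $Q$-th play of $b$. By (4.2) and Claim 5(ii), $n_j(\tau)\ne n_j(\nu)$ outside an event of vanishing probability. Thus every inferior arm is entered after $\nu$, and $b$ is entered again. This makes $n$ entries.

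Now let $\sigma$ be an index strategy. Fix a possible sequence of visits between $\nu$ and $\tau$,
$$b=j_0,\ j_1,\ \dots,\ j_k=b,\qquad k<2(n-1).$$
Initially mark only $b$. Going through the sequence, mark an arm whenever it is left for a marked arm. Marking an inferior arm requires an entry into that arm while it is unmarked, followed by an entry into a marked arm. Entries of these two kinds are distinct, and each serves only one arm. Since $k<2(n-1)$, some inferior arm $j$ is never marked.

During a visit, the indices of the idle arms are constant. The visit to $j_r$ therefore ends at the first new count at which its index is beaten by the idle index of $j_{r+1}$. This count is a function of the records of these two arms and their counts at the start of the visit. If $j_r$ remains unmarked, both arms are unmarked. By induction, on the event that the given sequence occurs, the count of every unmarked arm agrees with a $\mathcal G_b$-measurable variable. This applies to $n_j(\tau)$, so (4.2) and Claim 5(ii) show that the event has vanishing probability.

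There are finitely many such sequences. Hence an index strategy makes at least $2(n-1)$ entries in $(\nu,\tau]$, outside an event of vanishing probability.

Finally, $\rho^\tau\ge1-2/\ell$, and regular outcomes have probability as close to one as we wish. ◇

We also have
$$\pi(\sigma)\le p^*\ \text{ in general},\qquad\pi(\sigma)\le\bar p\ \text{ for indices and index pairs}. \tag{4.3}$$
For the first bound, write each arm's rewards as a function of its mean and of independent noise. Given all the noise, the order of first plays is a plan, with any unplayed arms appended in numerical order. For the second, untried arms have constant values of $\lambda$ and $\kappa$, so they are tried in a fixed order.

## 5 An Index That Attains the Bound

### 5.1 The Construction

Put
$$m'=\lceil L^{30}\rceil,\quad M_0=\lceil L^{40}\rceil,\quad h=\lceil L\rceil,\quad\eta=L^{-3},\quad\beta=3L^{-19},\quad\delta=2L^{-14}.$$
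Let $m_r=\lceil L^{(2r+7)/8}\rceil$ and $w_r=\ell/\sqrt{m_r}$ for $r\ge0$. The numbers $m_r$ below $M_0$ are called *checkpoints*. There is a fixed number $q$ of them. Let $M_{k+1}=\lfloor(1+\eta/2)M_k\rfloor$, so that
$$M_k+h<M_{k+1},\qquad M_{k+1}+h\le(1+\eta)M_k. \tag{5.1}$$

Write $\langle k,v\rangle=k+\frac14\arctan v$. These numbers are ordered first by the integer *tier* $k$ and then by $v$. Let $z$ be any real function of an arm's prior. For an arm with count $m$, define $\lambda^*$ as follows.

| Row | Count | Idle | In use |
|---|---|---|---|
| 1 | $m=0$ | $\langle5,z\rangle$ | $\langle5,z\rangle$ |
| 2 | a checkpoint $m_r$ | $\langle2,y(m)+w_r\rangle$ | $\langle2,y(m)+w_r\rangle$ |
| 3 | other $m$ with $m_0<m<M_0-1$ | $\langle0,g(m)\rangle$ | $\langle4,g(m)+\beta\mathbf 1_{m\le m'}\rangle$ |
| 4 | $m=M_0-1$ | $\langle0,g(m)\rangle$ | $\langle3,0\rangle$ |
| 5 | $M_k\le m<M_k+h$ | $\langle4,g(M_k)\rangle$ | $\langle0,g(M_k)\rangle$ |
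| 6 | $m=M_k+h$ | $\langle0,g(M_k)\rangle$ | $\langle0,g(M_k)\rangle$ |
| 7 | all other $m$ | $\langle6,0\rangle$ | $\langle6,0\rangle$ |

Let $\kappa^*$ equal the idle value of $\lambda^*$, except that $\kappa^*=\langle1,0\rangle$ in row 5.

Row 5 is the central device. A well-measured arm gives way to any unfinished arm, and while idle it displays the standard against which that arm is tested in row 3.

Both $\lambda^*$ and $(\lambda^*,\kappa^*)$ begin with a *survey*, in which the arms are played $m_0$ times each in decreasing order of $z$. We allow a little more generality. In Claims 7–9, $\sigma$ conducts the survey in any order, possibly adaptive, and then follows either $\lambda^*$ or $(\lambda^*,\kappa^*)$.

Two facts follow from the table. First, an arm's index is always at least $\langle0,g(m)\rangle$. Second, under either rule, an arm whose index is in tier 0 is played only if $\lambda^*$ selects it.

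Call the first arm to reach count $M_0$ the *leader*. The *opening* consists of the survey and all further plays until the leader reaches that count.

**Claim 7** *The following hold on $\Omega$.*

*(i) In the opening, arm $j$ is played at checkpoint $m_r$ only if $\Delta_j\le2w_r$.*

*(ii) After the opening, each play at a count $m\le m'$ that is not a checkpoint has $g_j(m)\ge\theta^*-3\beta$.*

*(iii) Each arm whose count ever exceeds $m'$ has $\Delta_j\le\delta$.*

*(iv) Suppose at most two arms have $\Delta_j\le\delta$. After the opening, each play of an inferior arm at a count $m\in(m',M_0)$ that is not a checkpoint has $g_j(m)>\theta^*-\varepsilon$.*

*(v) If only the best arm has $\Delta_j\le\delta$, the total number of entries is at most $C$.*

**Proof:** Between the survey and the end of the opening, all idle arms are at checkpoints, and an arm is left only at a checkpoint. By (Ω1), the best arm has index at least $\langle2,\theta^*\rangle$ there. This gives (i).

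In particular, the leader's mean $\theta_\circ$ is at least $\theta^*-\beta$. Let $u_k$ be the leader's value of $g(M_k)$. By (Ω2) and (Ω3),
$$\theta_\circ-\varepsilon<u_k\le u_0\le\theta_\circ+\beta/3.$$

A *sweep* follows the opening. As long as some arm is at a checkpoint, the leader gives way to such an arm. That arm is played until it reaches a checkpoint, reaches row 4, or is beaten by $\langle4,u_0\rangle$. Under $\lambda^*$, the leader is then played once. Under the pair, play moves to another arm at a checkpoint if there is one, and otherwise to the leader. The sweep ends when the leader is entered and no arm is at a checkpoint. It contains at most $nq$ visits to other arms, so the leader stays in row 5 throughout.

In the sweep, a play in row 3 at a count $m\le m'$ requires $g_j(m)\ge u_0-\beta\ge\theta^*-3\beta$. An arm whose count is at most $m'$ when the sweep ends has $g_j\le u_0-\beta<\theta_\circ-\varepsilon$. Its index stays below the leader's forever, so it is never played again. This proves (ii).

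An arm that passes $m'$ is played at count $m'$, which is not a checkpoint. If this happens in the opening, (i) gives $\Delta_j\le\delta$. If it happens later, (ii) and (Ω3) give $\Delta_j\le L^{-14}+3\beta\le\delta$. This proves (iii). It also proves (v), since in that case only the leader is played after the sweep.

In (iv), the arm $j$ in question is not the leader. By (iii), the leader must be best, and no third arm is played after the sweep. While the leader's count runs from $M_k$ to $M_k+h$, its index in use is the constant $\langle0,u_k\rangle$. So once the leader is kept at one of these counts, it is kept at the remaining ones.

A visit to $j$ that stops short of $M_0$ ends at a checkpoint, in row 4, or with $g_j$ beaten by $u_k$. In the last case, $j$ is not entered again during this run of the leader. Including the sweep, the leader is therefore left at most $nq+2<h$ times in the run before $j$ reaches $M_0$. All these departures occur in row 5. Each play considered in (iv) thus has $g_j(m)\ge u_k>\theta^*-\varepsilon$, whether it begins a visit or continues one. ◇

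### 5.2 The Number of Entries

**Claim 8** *Under $\lambda^*$, $S(\sigma)\le3n-1-\pi(\sigma)+o(1)$. Under $(\lambda^*,\kappa^*)$, $S(\sigma)\le2n+1-\pi(\sigma)+o(1)$. Under either rule, the probability that an inferior arm reaches count $m_1$ tends to zero.*

**Proof:** An arm is never left in row 7. It is left at most once at each count in rows 2, 5 and 6. A departure from row 3 or 4 requires an idle arm in row 5, and is followed by a play in row 2 or 5. So on every outcome there are at most $Ch\eta^{-1}\log(t+2)$ entries by period $t$. The discounted number of entries is therefore $O(L^5)$.

The prior densities are bounded, so the probability that $\Omega$ fails or that some inferior arm has $\Delta_j\le\delta$ is $O(L^{-14})$. These outcomes contribute $o(1)$ to $S(\sigma)$. On all other outcomes the number of entries is bounded, by Claim 7(v).

With probability tending to one, $\Omega$ holds and all inferior arms have $\Delta_j>L^{-1/20}$. By Claim 7(i), the best arm is then played without interruption from the end of the survey until count $M_0$. By (Ω3), each inferior arm has $g_j(m_1-1)<\theta^*-3\beta$. It is therefore visited exactly once more, and does not reach $m_1$.

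On these outcomes the survey takes $n$ entries. One more is needed unless the survey ends at the best arm. The sweep takes $2(n-1)$ entries under $\lambda^*$ and $n$ under the pair. ◇

### 5.3 The Rewards

**Claim 9** *Under either rule, $R(\sigma)\to0$.*

**Proof:** Run $G$ on the same data, and denote its counts by $n^G_j(t)$. Then
$$R(\sigma)=\frac1T\sum_t\rho^t\,E\sum_j\Delta_j\big(n_j(t+1)-n^G_j(t+1)\big). \tag{5.2}$$

*Step 1: large counts.* Suppose $\sigma$ plays $j$ at count $M_k+h$ in period $t$. By the two facts noted after the table, $g_j(M_k)$ beats $g_i(n_i(t))$ for every $i\ne j$. So $G$ plays $j$ at count $M_k$ before it plays any other arm $i$ at count $n_i(t)$. It therefore does so by period $t$. By (5.1), on every outcome and for all $t$,
$$n_j(t)\le\max\{k_j,(1+\eta)n_j^G(t)\},\qquad\text{where }k_j=\min\{n_j(\infty),M_0+h\}. \tag{5.3}$$

The factor $1+\eta$ contributes at most $\eta(TE\theta^*-V_0)$ to (5.2). For 1-sub-Gaussian rewards, there is a strategy whose expected regret over any $t\ge2$ periods, given the means, is at most
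$$C\sum_{j:\Delta_j>0}\Big(\Delta_j+\frac{\log t}{\Delta_j}\Big)$$
(Lattimore and Szepesvári, 2020, Chapter 8). Use this bound when all positive gaps exceed $1/t$, and the bound $t\sum_j\Delta_j$ otherwise. Integration over the priors gives $O(\log^2t)$. Hence $TE\theta^*-V_0=O(L^2)$, and the contribution is $O(1/L)$.

*Step 2: reduction to wasted plays.* Call a play by $\sigma$ of an inferior arm $j$ at a count $m<M_0+h$ *wasted* if $g_j(m)\le\theta^*+\varepsilon$. Assign it the cost $\Delta_j$.

By period $L^{103}$, the strategy $G$ has played some arm at count $\lceil L^{102}\rceil$. On $\Omega$, all arms then had $g\le\theta^*+\varepsilon$, by (Ω3). So for $t\ge L^{103}$, the excess $(k_j-n_j^G(t))^+$ is at most the number of wasted plays of $j$.

Since $k_j\le M_0+h$, earlier periods and the complement of $\Omega$ contribute $o(1)$ to (5.2) through this excess. It remains to show that the expected cost of wasted plays on $\Omega$ tends to zero.

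*Step 3: the opening.* Let $H=[\theta^*+2\varepsilon,\theta^*+3\varepsilon]$. The posterior probability of $H$ for arm $j$ is at least $\int_Hf_je^{-mK}$. On $\Omega$ we also have $E_{x_j(m)}(\theta^*+\varepsilon-\theta)^+=O(\ell)$ for $m\le L^{41}$, where $\theta^*$ is held fixed. By (3.1), it follows that $\gamma(x_j(m))>\theta^*+\varepsilon$ whenever
$$\log(1/f_j)+mK(y_j(m),\cdot)\le L/2\quad\text{on }H. \tag{5.4}$$
At $m=0$ the second term is zero.

First let $m\le m_0$. In model (B), assume that $\theta^*\in[L^{-2},1-L^{-2}]$, and note that $K(y,\theta)\le-\log(\theta(1-\theta))$. In both models, $\log(1/f_j)$ and $K$ are then at most $C\ell^2$ on $H$. So (5.4) holds, and $g_j(m_0)>\theta^*+\varepsilon$. On the excluded outcomes, the survey has expected cost $O(m_0L^{-2})$.

Next consider the plays from a checkpoint $m_r$ up to count $m_{r+1}$. By Claim 7(i), they occur in the opening only if $\Delta_j\le2w_r$. In model (B), assume that $\theta^*\in[L^{-1/2},1-L^{-1/2}]$. By (2.1) and (Ω1), for all $m\le m_{r+1}$ we have
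$$mK\le C\sqrt L\,(\ell^2+m_{r+1}w_r^2)\le CL^{3/4}\ell^2\quad\text{on }H.$$
Again (5.4) holds, and no play is wasted. The excluded outcomes with $0<\Delta_j\le2w_r$ have probability $O(w_rL^{-1/2})$. Their expected cost is $O(w_r^2m_{r+1}L^{-1/2})=O(\ell^2L^{-1/4})$.

*Step 4: later plays.* If $j$ is inferior, then $\theta^*=\max_{i\ne j}\theta_i$. This maximum has a bounded density and is independent of the data of $j$. Hence, for each $m$ and $w$,
$$P\big(j\text{ is inferior and }|g_j(m)-\theta^*|\le w\big)\le Cw. \tag{5.5}$$
There are four kinds of plays to consider.

(a) *Checkpoints.* Each arm has at most $q$ such plays. One can be wasted only if $g_j(m_0)\le\theta^*+\varepsilon$ or $j$ reaches count $m_1$. By Step 3 and Claim 8, these events have vanishing probability. Since $\Delta_j$ is integrable, the expected cost tends to zero.

(b) *Other counts $m\le m'$.* By Claim 7(ii), a wasted play has $|g_j(m)-\theta^*|\le3\beta$. Then (Ω3) gives $\Delta_j\le L/\sqrt m+3\beta$. By (5.5), the expected cost is at most
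$$C\beta\sum_{m\le m'}\big(L/\sqrt m+3\beta\big)=O(L^{-3}).$$

(c) *Other counts in $(m',M_0)$.* Here $\Delta_j\le\delta$, by Claim 7(iii). The probability that three arms have gaps at most $\delta$ is $O(\delta^2)$, so that case contributes $O(\delta^3M_0)=O(L^{-2})$. Otherwise Claim 7(iv) and (5.5) bound the expected cost by $C\varepsilon M_0=O(L^{-10})$.

(d) *Counts in $[M_0,M_0+h)$.* These plays cost at most $h\delta$ for each arm.

All four contributions tend to zero. ◇

### 5.4 Proofs of the Theorems

**Proof of Theorems 1 and 2:** Choose $z$ so that an arm most likely to be best is surveyed last. Then $\pi(\sigma)=\bar p$.

For unrestricted strategies, take a plan that nearly attains $p^*$. It has finitely many measurable decision rules. We may therefore approximate it in probability by a plan that depends on each mean only through a finite partition into intervals. Conduct the survey by this plan, with $y_j(m_0)$ in place of $\theta_j$, and then follow $(\lambda^*,\kappa^*)$. The priors have no atoms, so the substitution changes the order with vanishing probability. Thus $\pi(\sigma)$ can be brought arbitrarily close to $p^*$.

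Claims 8 and 9, with (2.3), now give the upper bounds in
$$V_0-V\to(2n+1-p^*)c,\qquad V_0-V_1\to(3n-1-\bar p)c,\qquad V_0-V_2\to(2n+1-\bar p)c. \tag{5.6}$$
For the lower bounds, choose in each class a strategy within $o(1)$ of the supremum. The upper bounds show that its $R(\sigma)$ is bounded, so Claim 6 and (4.3) apply. This proves (5.6). Subtraction gives the limits in both theorems.

It remains to show that $p^*=\bar p$ in the two cases named. If $n=2$, a plan is just a fixed order. Suppose next that the priors are stochastically ordered. If $\theta_k$ dominates $\theta_i$, then for every constant $u$,
$$P(\theta_k>\max\{\theta_i,u\})\ge P(\theta_i>\max\{\theta_k,u\}).$$
So, whatever means have been observed, the dominant unlisted arm is the most likely of the unlisted arms to be best. By backward induction on the number of unlisted arms, it is optimal to list that arm last. ◇

In the ordered case, we may take $z$ to be minus the prior mean. The resulting $\lambda^*$ and $\kappa^*$ depend only on $\rho$ and on the arm itself, as asserted in Section 2.4.

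**Proof of Theorem 3:** Put $B=\max\{c,1\}$ and $w=B\ell^2/L$. Consider a regular outcome, and let $v\in[\theta^*+2\alpha,v_1-\alpha]$. This interval has length at least $\alpha$ and lies in every $J_j$.

Let $t(v)$ be the first period in which the arm played has index at most $v$. Both indices under consideration are bounded above by $\gamma$, so Claim 4(i) gives $t(v)\le nQ$. In period $t(v)$, every arm has index at most $v$, and hence $D(x_j,v)\le B$. By Claim 4(ii), every arm has already been played in a state with $\gamma<v+w$. Thus every arm is played during $[t(v+w),t(v))$, and that interval contains an entry.

Taking values of $v$ spaced $w$ apart gives at least $\lfloor\alpha/w\rfloor$ entries by period $nQ$. Regular outcomes have probability bounded away from zero, so $S(\sigma)\ge aL/\ell^2$. Since $V_0-V$ is bounded by (5.6), the theorem follows from (2.3). ◇
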